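\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}

\title{\bf The critical measurement error for practical stabilization of lossless systems under input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov-based designs for practical stabilization require a measurement error that shrinks with the target ball. This paper asks which accuracy is really needed when all causal controllers are allowed and the errors are worst-case. The plants are exactly known analytic Hamiltonian systems whose inputs are bounded by a small number $\mu$. The equilibrium is a nondegenerate energy minimum with controllable linearization, and a Jurdjevic--Quinn condition and a twist condition are assumed. For generic twist, one sensor with error of order $\mu^{1/3}$ is shown to suffice for \emph{every} target radius $r$, with $O(\log(1/r))$ measurements. If the twist is also definite, which is automatic for one degree of freedom, the exponent is sharp. At a critical error of this order, the smallest attainable radius then jumps from zero to the order of the error. For twist of order $\ell$ the exponent is $1/(2\ell+1)$. The controller uses an invariant KAM torus to amplify small deviations. The converse uses action-minimizing trajectories that the sensor cannot see.
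\end{abstract}

\noindent\textbf{Keywords:} Measurement noise, input constraints, practical stabilization, self-triggered control, Hamiltonian systems

\section{Introduction}

A controller that sees the state only up to an error $\eps$ is usually expected to stabilize no more than a ball whose radius $r$ grows with $\eps$. Classical robustness results show that a given ball is reached if the error is small enough \cite{LS,Sontag,MRS}, while a fixed error can destroy global stability \cite{Freeman}. Schmidt, Osinenko and Streif \cite{SOS} asked how accurate the sensor has to be. For input-affine systems with box constraints, they derived a sufficient accuracy and self-triggered measurement times from a control Lyapunov function (CLF). Their conditions imply $\eps<r/2$, and even $\eps=O(r^2)$ if the decay rate is twice continuously differentiable.

Such a bound belongs to one Lyapunov function and one class of controllers. It does not tell whether a worse sensor could work, whether a smaller target really calls for a better sensor, or what a weak actuator costs in accuracy. These questions are treated here for lossless plants, that is, Hamiltonian systems near an energy minimum. They are the standard plants that do not converge by themselves but can be stabilized with arbitrarily small inputs \cite{JQ,MM}. The Lotka--Volterra example of \cite{SOS} is one of them.

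The closest results concern quantized measurements. Energy control of a pendulum is studied in \cite{SFL}, with a residual set that depends on the error bound. Precision beyond the nominal resolution is possible if the quantizer can zoom \cite{BL}, or if the known boundaries of its cells are exploited \cite{Delchamps,MH}. Neither is available when the error is an arbitrary signal of fixed size. In fact, for a linear lossless plant no controller then achieves $r<\eps$ (Remark~\ref{rem:linear}).

This paper makes two contributions. Both assume an exact analytic model, a controllable linearization, a Jurdjevic--Quinn condition, and twist of some order $\ell\ge1$. Twist means that the oscillation frequencies depend on the amplitudes in a nondegenerate way, and $\ell=1$ is the generic case. Let $\mu$ be a small input bound, and let $r_{\min}(\eps,\mu)$ be the infimum of the radii that a causal controller can guarantee. First,
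\[
r_{\min}(\eps,\mu)=0\qquad\text{for}\quad \eps\le c\,\mu^{1/(2\ell+1)} .
\]
The required accuracy thus does not depend on the target at all. Second, if the twist is definite, there is a critical error $\eps_{\rm c}(\mu)$ of exactly this order. For small errors above it, $r_{\min}$ lies between two constant multiples of $\eps$. So $r_{\min}$ is discontinuous, and the position of the jump is set by the actuator.

Several known ideas enter the proofs. The energy is reduced by damping control \cite{JQ}, and an invariant torus is supplied by KAM theory \cite{Poeschel}. The torus is reached by a chirped input, as in autoresonance \cite{FF}. Deviations from it are estimated with doubling waiting times, as in phase estimation \cite{Kitaev}. Reducing phase-space volume by measuring and correcting \cite{vdM}, and focusing by a sequence of lenses \cite{CS}, are ideas from accelerator physics. The converse adapts the a priori estimate for minimizing orbits from Aubry--Mather theory \cite{BK,Mather}. Finally, $\mu^{1/3}$ is the familiar amplitude of a nonlinear resonance \cite[\S29]{LL}. What is new is that this amplitude separates the sensors that suffice for all targets from those that impose an error floor on every controller.

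Section~\ref{sec:problem} states the problem. Section~\ref{sec:suff} constructs the controller. Section~\ref{sec:crit} derives the converse and the main result, Theorem~\ref{thm:main}. Examples follow in Section~\ref{sec:case}, and Section~\ref{sec:concl} concludes.

Notation: $\norm{\cdot}$ is any fixed norm on the state space and $\ball_r:=\{x:\norm x\le r\}$. The Euclidean norm is $|\cdot|$, the norm of $L^2(0,1)$ is $\norm{\cdot}_2$, and $\T^d:=\R^d/2\pi\Z^d$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem description}\label{sec:problem}

The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad f=J\nabla H,\quad g_i=J\nabla G_i,\quad J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix},
\end{equation}
with $x\in\R^{2d}$ and $u\in\U_\mu:=[-\mu,\mu]^m$. The functions $H,G_1,\dots,G_m$ are real analytic. With $\beta:=g^\top\nabla H$, the energy obeys $\dot H=\scal{\beta(x),u}$. The initial state lies in a fixed ball $\ball_R$, and $\V:=\{x:H(x)\le\max_{\ball_R}H\}$.

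\begin{asm}\label{asm:JQ}
$H$ is positive definite and radially unbounded, and $S:=D^2H(0)$ is positive definite. The pair $(A,g(0))$ with $A:=JS$ is controllable. No solution of $\dot x=f(x)$ in $\V\setminus\{0\}$ satisfies $\beta(x(t))\equiv0$.
\end{asm}

The last requirement is the Jurdjevic--Quinn condition. For small $R$ it follows from the others, as the proof of Lemma~\ref{lem:damp} shows. The \emph{energy norm} is $\norm x_S:=(x^\top Sx)^{1/2}$.

To describe the nonlinearity, a point $z=(q,p)\in\R^{2d}$ is written as $z_j=p_j+\ii q_j=\sqrt{2I_j}\,e^{\ii\varphi_j}$. The variables $(\varphi,I)$ are symplectic coordinates where all $I_j>0$.

\begin{asm}[Twist of order $\ell$]\label{asm:twist}
There are an integer $\ell\ge1$ and a local analytic symplectic change of coordinates $\Psi$ with $\Psi(0)=0$ such that
\[
H(\Psi(z))=\scal{\omega,I}+N(I)+O(|z|^{2\ell+3}).
\]
The frequencies $\omega_j>0$ are distinct, $N$ is a homogeneous polynomial of degree $\ell+1$, and $\det D^2N\not\equiv0$.
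\end{asm}

The twist is called \emph{definite} if $D^2N(\xi)$ is positive or negative definite for some $\xi\in(0,\infty)^d$.

If $\omega$ has no resonance of order at most four, the Birkhoff normal form \cite[App.~7]{Arnold} gives such an expansion with a quadratic form $N$, which is generically nondegenerate. For $d=1$, Assumption~\ref{asm:twist} holds with definite twist unless all small oscillations have the same period.

A \emph{controller} receives at time $t_k$, where $t_0=0$, a reading $\hat x_k$ with
\[
\norm{\hat x_k-x(t_k)}\le\eps .
\]
Nothing else is known about the error. As a function of $\hat x_0,\dots,\hat x_k$, the controller selects $t_{k+1}\in(t_k,\infty]$ and a measurable input $[t_k,t_{k+1})\to\U_\mu$. For no sequence of readings may the $t_k$ accumulate in finite time. Memory and computation are not restricted.

A radius $r$ is \emph{attainable} if there are a controller and a settling time $T$ such that $x(t)\in\ball_r$ for all $t\ge T$, all initial states in $\ball_R$ and all admissible errors. Define
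\[
r_{\min}(\eps,\mu):=\inf\{r:r\text{ is attainable}\},\qquad
\eps_{\rm c}(\mu):=\sup\{\eps\ge0:r_{\min}(\eps,\mu)=0\}.
\]
The function $r_{\min}$ is nondecreasing in $\eps$ and nonincreasing in $\mu$. The controllers below are described only for readings that can occur. On other readings they may stop and apply $u=0$.

\section{Computation of a sufficient measurement accuracy}\label{sec:suff}

Assumptions~\ref{asm:JQ} and~\ref{asm:twist} hold throughout this section and the next. The state is first brought to a distance $O(\eps)$ from the origin. It is then moved outwards to an invariant torus that the sensor can resolve. There the uncertainty is made as small as desired, and finally the state is returned.

\subsection{Reduction of the energy}

\begin{lem}\label{lem:damp}
There are $C_1,\eps_1>0$ such that for all $\mu>0$ and $0<\eps\le\eps_1$ the radius $C_1\eps$ is attainable, even from all initial states in $\V$. The controller takes a bounded number of measurements, and the trajectories stay in $\V+\ball_1$. If $\norm\cdot=\norm\cdot_S$, the radius $\eps+C_1\eps^2$ is attainable.
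\end{lem}

\begin{proof}
\textbf{Part 1:} Arbitrary norm.

Let $\phi_t$ be the flow of $f$ and put $w_x(t):=\beta(\phi_t(x))$ for $t\in[0,1]$. The map $x\mapsto w_x\in L^2$ is $C^1$ and vanishes at $0$. Since $Se^{At}=e^{-A^\top t}S$, its derivative at $0$ is $x\mapsto g(0)^\top e^{-A^\top t}Sx$. This is injective by controllability. Analyticity and Assumption~\ref{asm:JQ} give $w_x\ne0$ on $\V\setminus\{0\}$. Hence $\norm{w_x}_2\ge c\norm x$ on $\V$. Let $L$ be a Lipschitz constant of $x\mapsto w_x$ on $\V+\ball_1$, and let $\eps\le1$.

Let $\hat x$ be a reading of $x\in\V$. If $\norm{w_{\hat x}}_2>2L\eps$, apply $u=-\sigma w_{\hat x}$ for one time unit and measure again. Here $\sigma>0$ is fixed and so small that $u\in\U_\mu$. By Gronwall's inequality the solution stays within $C\sigma\norm{w_{\hat x}}_2\le 1$ of $\phi_t(x)$. Also $\scal{w_{\hat x},w_x}\ge\frac12\norm{w_{\hat x}}_2^2$. For small $\sigma$ it follows that
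\[
H(x(1))-H(x)\le-\sigma\scal{w_{\hat x},w_x}+C\sigma^2\norm{w_{\hat x}}_2^2\le-\sigma L^2\eps^2 .
\]
After a bounded number of steps, therefore, $\norm{w_{\hat x}}_2\le2L\eps$. Then $\norm x\le3L\eps/c$, and $u=0$ is applied from this time on. The claim follows because $H$ is then constant and is comparable to $\norm x^2$ on bounded sets.

\textbf{Part 2:} Energy norm.

Part~1 yields $H\le C'\eps^2$ with some $C'\ge1$. Let $\mathcal G:=\int_0^1e^{-At}g(0)g(0)^\top e^{-A^\top t}dt$, and continue with unit steps
\[
u(t)=-\sigma g(0)^\top e^{-A^\top t}\mathcal G^{-1}\hat x,
\]
where $0<\sigma\le\eps$ is so small that $u\in\U_\mu$. If $H(x)\le C'\eps^2$, then $\beta(x(t))=g(0)^\top e^{-A^\top t}Sx+O(\eps^2)$ during the step. So $H$ changes by $-\sigma x^\top S\hat x+O(\sigma\eps^3)$. Since $2x^\top S\hat x\ge\norm x_S^2-\eps^2$ and $\norm x_S^2=2H(x)+O(\eps^3)$,
\[
H(x(1))\le(1-\sigma)H(x)+\sigma\big(\tfrac12\eps^2+C\eps^3\big).
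\]
For small $\eps$ the bound $H\le C'\eps^2$ persists. After a number of steps known in advance, $H\le\frac12\eps^2+2C\eps^3$. Then $u=0$ is applied.
\end{proof}

\subsection{An invariant torus near the origin}

For a small amplitude $a>0$, put $x=\Psi(az)$ and $s=a^{2\ell}t$. A prime denotes $d/ds$. In these variables \eqref{eq:sys} has the Hamiltonian
\begin{equation}\label{eq:scaled}
K+a^{-2\ell-1}\sum_{i=1}^m u_i\Gamma_i,\qquad
K:=\frac{H(\Psi(az))}{a^{2\ell+2}}=a^{-2\ell}\scal{\omega,I}+N(I)+O(a),
\end{equation}
where $\Gamma_i:=a^{-1}\big(G_i(\Psi(az))-G_i(0)\big)$ is a fixed linear function plus $O(a)$. These remainder bounds hold on bounded complex sets, and hence for all derivatives.

By controllability, every pair $(q_j,p_j)$ occurs in the linear part of some $\Gamma_i$. So there is $u^0\in[-1,1]^m$ such that all pairs occur in the linear part of $\Gamma:=\sum_iu_i^0\Gamma_i$. After a rotation of each $z_j$,
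\[
\Gamma=\sum_{j=1}^d b_jq_j+O(a),\qquad b_j>0 .
\]
On the way to the torus and near it, only inputs $u=a^{2\ell+1}v\,u^0$ with scalar $v$ are used. The Hamiltonian is then $K+v\Gamma$.

The following case of the KAM theorem is needed \cite[Theorem~A]{Poeschel}. Let $d\ge2$ and $\kappa,\varrho\in(0,1]$, and let $\mathcal O\subset\R^d$ be a ball. Let $\mathcal O_\kappa$ consist of all $\Omega\in\mathcal O$ that have distance at least $\kappa$ from $\partial\mathcal O$ and satisfy
\begin{equation}\label{eq:dio}
|\scal{n,\Omega}|\ge\kappa\,|n|_1^{-d}\qquad\text{for all }n\in\Z^d\setminus\{0\}.
\end{equation}
\begin{quote}\em
Consider the Hamiltonians $\scal{\Omega,y}+E(\varphi,y,\Omega)$ with parameter $\Omega$. Let $E$ be real analytic for $|\mathrm{Im}\,\varphi|_\infty<1$, $|y|_\infty<\varrho$ and $\Omega$ in the complex $\kappa$-neighborhood of $\mathcal O_\kappa$, with $\sup|E|\le c_d\kappa\varrho$ there. Then for each $\Omega\in\mathcal O_\kappa$ the Hamiltonian at some parameter $\tilde\Omega\in\mathcal O$ has an invariant Lagrangian torus $(\varphi,y)=(U(\theta),V(\theta))$ with flow $\theta'=\Omega$. The embedding is analytic for $|\mathrm{Im}\,\theta|_\infty<1/2$, where $|U-\mathrm{id}|+|V|/\varrho\le C_d\sup|E|/(\kappa\varrho)$. The constants $c_d,C_d$ depend only on $d$.
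\end{quote}

\begin{lem}\label{lem:torus}
There are a compact set $\Xi\subset(0,\infty)^d$ and $\kappa,\eta_0,C_2>0$ as follows. For each small $a$ there are $\xi\in\Xi$, a vector $\Omega$ satisfying \eqref{eq:dio}, and symplectic coordinates $(\theta,\eta)\in\T^d\times\{|\eta|\le\eta_0\}$ with these properties.
\begin{enumerate}
\item[(i)] $(\varphi,I)=(\theta,\xi+\eta)+O(\sqrt a)$, with all derivatives.
\item[(ii)] $K=\mathrm{const}+\scal{\Omega,\eta}+Q(\theta,\eta)$ with $Q=O(|\eta|^2)$. Each derivative of $Q$ and $\Gamma$ is bounded uniformly in $a$.
\item[(iii)] The mean $B$ of $\partial_\eta^2Q(\theta,0)$ over $\T^d$ is symmetric and invertible, and $B^{\pm1}$ are bounded uniformly in $a$. The Fourier coefficients of $\Gamma(\theta,0)$ at $e^{\pm\ii\theta_j}$ are bounded away from zero.
\item[(iv)] If $|\eta|\le\eta_0/2$ and $C_2\eps/a\le1$, a reading determines $\theta$ up to $C_2\eps/a$.
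\end{enumerate}
\end{lem}

\begin{proof}
Choose $\xi_0\in(0,\infty)^d$ with $\det D^2N(\xi_0)\ne0$. Then $\nabla N$ has an analytic inverse near a small closed ball $\mathcal O^0$ around $\nabla N(\xi_0)$. Let $\Xi$ be the image of $\mathcal O^0$ under this inverse, and put $\mathcal O:=a^{-2\ell}\omega+\mathcal O^0$. The part of $\mathcal O$ that violates \eqref{eq:dio} has measure at most $C\kappa\sum_{n\ne0}|n|^{-d-1}$, wherever the ball is centered. So one small $\kappa$ gives $\mathcal O_\kappa\ne\varnothing$ for all $a$.

Substitute $I=(\nabla N)^{-1}(\Omega-a^{-2\ell}\omega)+y$ in $K$ and take $\varrho=\sqrt a$. Up to a constant, $K=\scal{\Omega,y}+E$ with $\sup|E|\le Ca$. The KAM theorem gives a torus $\varphi=U(\theta)$, $I=\xi+V(\theta)$ with $\xi\in\Xi$ and $U-\mathrm{id},V=O(\sqrt a)$ on a fixed strip. For $d=1$, the level curve of $K$ through $(0,\xi_0)$, parametrized proportionally to time, has these properties by the implicit function theorem.

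Define
\[
\varphi=U(\theta),\qquad I=\xi+V(\theta)+DU(\theta)^{-\top}\eta .
\]
Then $\scal{I,d\varphi}=\scal{\eta,d\theta}+\scal{\xi+V,dU}$. The last form is closed because the torus is Lagrangian, so the map is symplectic. Cauchy's estimates give (i).

On $\eta=0$ the vector field of $K$ is $(\Omega,0)$, which gives the form of $K$ in (ii). The large term of \eqref{eq:scaled} is affine in $\eta$. Therefore
\[
\partial_\eta^2Q=DU^{-1}\big(D^2N(I)+O(a)\big)DU^{-\top}.
\]
This proves the bounds in (ii) and $B=D^2N(\xi)+O(\sqrt a)$. Moreover $\Gamma(\theta,0)=\sum_jb_j\sqrt{2\xi_j}\sin\theta_j+O(\sqrt a)$, so (iii) holds. Finally, $z=\Psi^{-1}(x)/a$ is read with error $O(\eps/a)$, and $z\mapsto\theta$ is uniformly Lipschitz near the torus. This is (iv).
\end{proof}

A small ball around the origin can be carried to the torus without measurements.

\begin{lem}\label{lem:transfer}
For all $\nu\in(0,1]$ and $\eta_1\in(0,\eta_0)$ there are $a_1,\zeta>0$ such that for $a\le a_1$ a single input with $|v|\le\nu$ moves every $x\in\ball_{\zeta a}$ into $\{|\eta|\le\eta_1\}$.
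\end{lem}

\begin{proof}
Put $\tilde\omega:=a^{-2\ell}\omega$ and $\tilde z_j:=e^{-\ii\tilde\omega_js}z_j$. For bounded $z$ and $|v|\le1$,
\[
\tilde z_j'=\ii\,\partial_jN(I)\,\tilde z_j-b_jv\,e^{-\ii\tilde\omega_js}+O(a).
\]
On an interval $[0,s_1]$ define $\vartheta(s):=\int_0^s\nabla N\big((\tau/s_1)^2\xi\big)\,d\tau$ and
\[
v(s):=-\sum_{j=1}^d\frac{2\sqrt{2\xi_j}}{s_1b_j}\cos\big(\tilde\omega_js+\vartheta_j(s)\big).
\]
Fix $s_1$ so large that $|v|\le\nu$ for all $\xi\in\Xi$. The input term in the equation for $\tilde z_j$ equals $s_1^{-1}\sqrt{2\xi_j}\,e^{\ii\vartheta_j}$ plus terms with the frequencies $\tilde\omega_i-\tilde\omega_j$, $i\neq j$, and $-\tilde\omega_i-\tilde\omega_j$. Integration by parts shows that the primitives of the latter terms are $O(a^{2\ell})$.

Without these terms and the remainder, the equation is solved by $\tilde z^*_j=(s/s_1)\sqrt{2\xi_j}\,e^{\ii\vartheta_j}$. Gronwall's inequality gives $|\tilde z-\tilde z^*|\le C_\nu(\zeta+a)$ on $[0,s_1]$ for small $\zeta$ and $a$. Hence $I(s_1)=\xi+O(\zeta+a)$, and Lemma~\ref{lem:torus}(i) completes the proof.
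\end{proof}

\subsection{Control near the torus}

The controller keeps a reference phase $\chi(s)=\chi_0+\Omega s$. At a \emph{scale} $\rho>0$ the state is described by
\[
Y=(\psi,P):=(\theta-\chi,\ \eta/\rho),
\]
where $\psi$ is lifted continuously to $\R^d$. Let $\mathcal W_M$ be the set of linear combinations of $\cos\psi_j$ and $\sin\psi_j$, $j=1,\dots,d$, with coefficients in $[-M,M]$. For $W\in\mathcal W_M$, let $F_W$ be the time-one map of
\begin{equation}\label{eq:avg}
d\psi/d\tau=BP,\qquad dP/d\tau=-\nabla W(\psi).
\end{equation}
The next lemma shows that the same maps are available at all small scales.

\begin{lem}\label{lem:avg}
For each $M$ there are $\rho_M,C_M>0$, independent of $a$, as follows. For all $\rho\le\rho_M$, $W\in\mathcal W_M$ and $\chi_0$, there is an input with $|v|\le C_M\rho^2$ on an $s$-interval of length $1/\rho$ that moves every $Y$ with $|Y|\le1$ to within $C_M\rho$ of $F_W(Y)$. On this interval $|\eta|\le\eta_0/2$.
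\end{lem}

\begin{proof}
Let $\hat W_n$ and $\hat\Gamma_n$ be the Fourier coefficients of $W$ and $\Gamma(\cdot,0)$. Define the real function
\[
w(\chi):=\sum_{|n|_1=1}(\hat W_n/\hat\Gamma_n)\,e^{-\ii\scal{n,\chi}} .
\]
It is bounded by Lemma~\ref{lem:torus}(iii), and the mean of $w(\chi)\Gamma(\chi+\psi,0)$ over $\chi$ is $W(\psi)$. Apply $v=\rho^2w(\chi)$ and put $\tau=\rho s$. For bounded $Y$, Lemma~\ref{lem:torus}(ii) gives $dY/d\tau=X(\chi,Y)+O(\rho)$, where $X$ is the Hamiltonian vector field in $(\psi,P)$ of
\[
\tfrac12\scal{\partial_\eta^2Q(\chi+\psi,0)P,P}+w(\chi)\Gamma(\chi+\psi,0).
\]
The mean $\hat X_0$ of $X$ over $\chi$ is the right-hand side of \eqref{eq:avg}. By \eqref{eq:dio} and the uniform derivative bounds,
\[
Z(\chi,Y):=\sum_{n\ne0}\frac{\hat X_n(Y)}{\ii\scal{n,\Omega}}\,e^{\ii\scal{n,\chi}}
\]
and $\partial_YZ$ are bounded for bounded $Y$, uniformly in $a$. Since $d\chi/d\tau=\Omega/\rho$,
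\[
\frac d{d\tau}(Y-\rho Z)=\hat X_0(Y)+O(\rho).
\]
Solutions of \eqref{eq:avg} from the unit ball stay, for $\tau\le1$, in a ball that depends only on $M$. Gronwall's inequality on a slightly larger ball proves the claim.
\end{proof}

\begin{thm}\label{thm:core}
Let Assumptions~\ref{asm:JQ} and~\ref{asm:twist} hold. There is $\delta>0$, and for each $\nu\in(0,1]$ there are $a_\nu,\zeta_\nu>0$, such that the following holds. If
\begin{equation}\label{eq:cond}
0<a\le a_\nu,\qquad \mu\ge\nu a^{2\ell+1},\qquad \eps\le\delta a,
\end{equation}
then every $r>0$ is attainable from the initial states in $\ball_{\zeta_\nu a}$. For fixed $a,\mu$ and $r\to0$, the controller takes $O(\log(1/r))$ measurements and its settling time is bounded by a power of $1/r$. The trajectories stay in a bounded set that does not depend on $r$.
\end{thm}

\begin{proof}
There are four parts. The first contracts $Y$ at the price of a larger scale. The second uses measurements to lower the scale. The third combines the two, and the fourth returns the state to the origin. The constants in Parts~1 and~2 do not depend on $a$ or $\nu$.

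\textbf{Part 1:} Contracting $Y$ without measurements.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $B$ and put
\[
W_i(\psi):=-\frac{\pi^2}{4\lambda_i}\sum_{j=1}^d\cos\psi_j .
\]
Fix $M\ge1$ with $W_i\in\mathcal W_M$ for all $i$ and all small $a$. Each $F_{W_i}$ fixes $0$, where \eqref{eq:avg} linearizes to $d^2\psi/d\tau^2=-\frac{\pi^2}{4\lambda_i}B\psi$. So the upper left block $L_i$ of $DF_{W_i}(0)$ is a power series in $B$. On the $i$th eigenvector it has the value $\cos(\pi/2)=0$. As $B$ is symmetric, $L_d\cdots L_1=0$.

Multiplying the scale by $\Lambda$ changes the description of a state by $D_\Lambda(\psi,P):=(\psi,P/\Lambda)$. Consider
\[
\mathcal F:=D_\Lambda\circ F_{W_d}\circ D_\Lambda\circ\dots\circ D_\Lambda\circ F_{W_1}\circ D_\Lambda .
\]
Then $D\mathcal F(0)=\mathrm{diag}(L_d\cdots L_1,0)+O(1/\Lambda)=O(1/\Lambda)$. Fix a power of two $\Lambda\ge2$ with $|D\mathcal F(0)|\le1/4$. The second derivatives are uniformly bounded near $0$. So there is $\alpha_1>0$ such that $|Y|\le\alpha_1$ implies $|\mathcal F(Y)|\le|Y|/2$, with all intermediate points of norm at most $1/2$.

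Starting at scale $\rho$, apply Lemma~\ref{lem:avg} with $W_i$ at scale $\Lambda^i\rho$, for $i=1,\dots,d$. Let $Y^+$ describe the result at scale $\Theta\rho$, where $\Theta:=\Lambda^{d+1}$. Adding the $d$ errors gives, for small $\rho$,
\begin{equation}\label{eq:focus}
|Y|\le\alpha_1\quad\Longrightarrow\quad|Y^+|\le\tfrac12|Y|+C_3\rho .
\end{equation}

\textbf{Part 2:} Halving the scale with two measurements.

Let $e:=C_2\delta$ be the bound on the angle error. Let $\alpha\le\alpha_1/2$ be small and $e,\rho\le\alpha$. Suppose that $|\eta|\le\alpha\rho$, so that the current value $P_0$ of $P$ satisfies $|P_0|\le\alpha$.

Measure, and reset $\chi$ to the measured angle. Then $|\psi|\le e$. Apply Lemma~\ref{lem:avg} with $W=0$. Afterwards,
\[
\psi=BP_0+O(e+\rho),\qquad P=P_0+O(\rho).
\]
Measure again. Since $|\psi|\le C\alpha<1$, there is no ambiguity modulo $2\pi$, and the reading gives $\hat\psi$ with $|\hat\psi-\psi|\le e$. Thus $\hat P:=B^{-1}\hat\psi=P_0+O(e+\rho)$.

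Now apply Lemma~\ref{lem:avg} with $W=\sum_j\hat P_j\sin\psi_j$. Along the solution of \eqref{eq:avg}, $\psi=O(\alpha)$ and therefore $\nabla W(\psi)=\hat P+O(\alpha^3)$. At the end,
\[
|P|\le C(e+\rho+\alpha^3),
\]
with $C$ independent of $\alpha,e,\rho$. Fix first $\alpha$ and then $\delta$ such that this is at most $\alpha/2$ for all small $\rho$. The step then turns $|\eta|\le\alpha\rho$ into $|\eta|\le\alpha\rho/2$. It takes the $s$-time $2/\rho$, and \emph{the same $\delta$ works at all scales}.

\textbf{Part 3:} Locating the state.

Choose $\rho_*$ so small that Parts~1 and~2 apply at all scales up to $\rho_*$, that $C_3\rho_*\le\alpha_1/2$, and that $C_M\rho_*^2\le\nu$. Let $a_\nu,\zeta_\nu$ be given by Lemma~\ref{lem:transfer} with $\eta_1=\alpha\rho_*$. Reduce $a_\nu$ so that the torus lies in $\V$. By \eqref{eq:cond}, inputs with $|v|\le\nu$ are admissible.

Let $\bar k$ be a positive integer and put $\rho_0:=(2\Theta)^{-\bar k}\rho_*$. Apply Lemma~\ref{lem:transfer}, and then apply Part~2 exactly $\bar k\log_2(2\Theta)$ times. This gives $|\eta|\le\alpha\rho_0$. Measure once more and reset $\chi$. At scale $\rho_0$, the state now satisfies $|Y_0|\le e+\alpha\le\alpha_1$.

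Apply Part~1 $\bar k$ times, with scales $\rho_k=\Theta^k\rho_0\le\rho_*$. By \eqref{eq:focus} and induction,
\[
|Y_k|\le\alpha_1\qquad\text{and}\qquad|Y_k|\le2^{-k}\alpha_1+C_3\rho_k .
\]
Since $\rho_{\bar k}=2^{-\bar k}\rho_*$, the state is finally within $C2^{-\bar k}$ of the point $\bar x\in\V$ with coordinates $(\theta,\eta)=(\chi,0)$. The controller knows $\bar x$ exactly.

\textbf{Part 4:} Returning to the origin.

Since the linearization is controllable, all states near $0$ can be steered to $0$ in unit time with small inputs. Lemma~\ref{lem:damp}, applied to the model with exact readings and a small error bound, steers every point of $\V$ into this neighborhood in bounded time. So there is an open-loop input that steers $\bar x$ to $0$, and its duration and trajectory are bounded independently of $\bar x\in\V$.

Apply this input to the plant, followed by $u=0$. For large $\bar k$, Gronwall's inequality and conservation of $H$ give $\norm{x(t)}\le C_\mu2^{-\bar k}$ from then on. Hence $\bar k=O(\log(1/r))$ suffices. The number of measurements is $O(\bar k)$. The durations in Part~3 form geometric series, so the total time is $O(a^{-2\ell}/\rho_0)$. This is bounded by a power of $1/r$.
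\end{proof}

\section{Computation of the critical measurement error}\label{sec:crit}

The controller above has to lift the state out of the region where the sensor may read zero. This section shows that a weak actuator cannot do so for all states at once. The first lemma is a version of the estimate for minimizing orbits in \cite{BK}. A proof is included because the dependence on time is neither periodic nor continuous.

\begin{lem}\label{lem:trap}
Let $B_0$ be a positive or negative definite symmetric matrix. There is $\nu_0>0$ as follows. Let $E(\tau,\psi,P)$ be measurable in $\tau\ge0$ and smooth on $\T^d\times\{|P|\le2\}$, with $C^2$ norm at most $\nu_0$ for each $\tau$. Then the Hamiltonian $\frac12\scal{B_0P,P}+E$ has a solution with $|P(\tau)|\le1$ for all $\tau\ge0$.
\end{lem}

\begin{proof}
Changing the signs of $\psi$ and of the Hamiltonian reduces the claim to positive definite $B_0$. Multiply $E$ by a fixed cutoff function that equals one for $|P|\le3/2$ and is supported in $|P|<2$. The angle is lifted to $\R^d$. Let $h\ge1$ and $\nu_0\le h^{-2}$. The constants below do not depend on $h$.

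\textbf{Part 1:} The action of one step.

Consider a solution on $[kh,(k+1)h]$ from $(\psi,P)$ to $(\psi^+,P^+)$. For fixed $h$ and $\nu_0\to0$, the variational equation gives $\partial\psi^+/\partial P\to hB_0$ uniformly. So $P\mapsto\psi^+$ is a diffeomorphism of $\R^d$ if $\nu_0$ is small enough in terms of $h$. The solution is then determined by $(\psi,\psi^+)$. Its action
\[
\mathcal A_k(\psi,\psi^+):=\int_{kh}^{(k+1)h}\Big(\tfrac12\scal{B_0P,P}+\scal{P,\partial_PE}-E\Big)d\tau
\]
is $C^1$ and is invariant under a common shift of both arguments by $2\pi\Z^d$. The first variation formula gives
\begin{equation}\label{eq:gen}
\partial_\psi\mathcal A_k=-P,\qquad\partial_{\psi^+}\mathcal A_k=P^+ .
\end{equation}
During the step, $P(\tau)$ varies by $O(1/h)$. Hence, for every $\tau$ in the step,
\[
\psi^+-\psi=hB_0P(\tau)+O(1),\qquad \mathcal A_k=\tfrac12\int\scal{B_0P,P}\,d\tau+O(1/h).
\]
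So $\mathcal A_k$ is bounded below and tends to infinity with $|\psi^+-\psi|$. Moreover, there are $C',C''$ such that
\begin{equation}\label{eq:chain}
|\psi^+-\psi|\le\pi\sqrt d\quad\Longrightarrow\quad\mathcal A_k\le C'/h\quad\Longrightarrow\quad\sup|P(\tau)|\le C''/h .
\end{equation}
Fix $h\ge \max\{1,C''\}$, and then fix $\nu_0$.

\textbf{Part 2:} Minimization.

For each $\bar k$, the sum $\sum_{k<\bar k}\mathcal A_k(\psi_k,\psi_{k+1})$ attains its minimum over all $\psi_0,\dots,\psi_{\bar k}\in\R^d$. By \eqref{eq:gen}, the momenta of consecutive steps agree at a minimizer. So the steps form one solution on $[0,\bar kh]$.

Shifting $\psi_{k+1},\dots,\psi_{\bar k}$ by the same vector of $2\pi\Z^d$ changes only the $k$th term. A suitable shift makes $|\psi_{k+1}-\psi_k|\le\pi\sqrt d$. By minimality and \eqref{eq:chain}, every term of the minimizer is therefore at most $C'/h$, and $|P|\le1$ on $[0,\bar kh]$.

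The initial values in $\T^d\times\R^d$ with this property form a nonempty compact set, which decreases with $\bar k$. Any point of the intersection gives the required solution.
\end{proof}

\begin{lem}\label{lem:barrier}
Let the twist be definite. For each $\gamma\in(0,1)$ there is $\nu_\gamma>0$ as follows. If $0<a\le\nu_\gamma$ and $\mu\le\nu_\gamma a^{2\ell+1}$, then for every measurable $u:[0,\infty)\to\U_\mu$ some solution of \eqref{eq:sys} satisfies
\[
(1-\gamma)a\le\norm{x(t)}_S\le(1+\gamma)a\qquad\text{for all }t\ge0 .
\]
\end{lem}

\begin{proof}
Let $B_0=D^2N(\xi)$ be definite, with $\xi\in(0,\infty)^d$. By homogeneity, $\xi$ can be scaled so that $2\scal{\omega,\xi}=1$. For small $\sigma>0$, substitute
\[
I=\xi+\sigma P,\qquad\varphi=\psi+\big(a^{-2\ell}\omega+\nabla N(\xi)\big)s,\qquad\tau=\sigma s
\]
in \eqref{eq:scaled}. The new Hamiltonian is
\[
\sigma^{-2}\Big(N(\xi+\sigma P)-N(\xi)-\sigma\scal{\nabla N(\xi),P}+O\big(a+\mu a^{-2\ell-1}\big)\Big).
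\]
It equals $\frac12\scal{B_0P,P}+E$, where the $C^2$ norm of $E$ on $\{|P|\le2\}$ is at most $C\sigma+C\sigma^{-2}(a+\mu a^{-2\ell-1})$. Choose first $\sigma$ and then $\nu_\gamma$ small. Lemma~\ref{lem:trap} gives a solution with $|I-\xi|\le\sigma$ for all times. Along it,
\[
\norm x_S^2=2H(x)+O(a^3)=a^2\big(1+O(\sigma+a)\big).\qedhere
\]
\end{proof}

The two constructions can now be combined.

\begin{thm}\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumptions~\ref{asm:JQ} and~\ref{asm:twist}. There are $c,C,\eps_0,\mu_0>0$, depending only on the system, the norm and $R$, such that the following holds for $0<\mu\le\mu_0$.
\begin{enumerate}
\item[(a)] If $0<\eps\le c\,\mu^{1/(2\ell+1)}$, then $r_{\min}(\eps,\mu)=0$. For fixed $\eps,\mu$ and $r\to0$, the radius $r$ is attained with $O(\log(1/r))$ measurements and a settling time bounded by a power of $1/r$. The trajectories stay in a bounded set that does not depend on $r$.
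\item[(b)] If the twist is definite, then
\[
c\,\mu^{1/(2\ell+1)}\le\eps_{\rm c}(\mu)\le C\mu^{1/(2\ell+1)}<\eps_0,
\]
and
\[
r_{\min}(\eps,\mu)=0\ \text{ for }\eps<\eps_{\rm c}(\mu),\qquad
c\,\eps\le r_{\min}(\eps,\mu)\le C\eps\ \text{ for }\eps_{\rm c}(\mu)<\eps\le\eps_0 .
\]
\item[(c)] If the twist is definite and $\norm\cdot=\norm\cdot_S$, then $r_{\min}(\eps,\mu)/\eps\to1$ as $\eps\to0$ and $\mu/\eps^{2\ell+1}\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $a_\mu:=\mu^{1/(2\ell+1)}$. The three parts treat errors far below $a_\mu$, far above it, and in between.

\textbf{Part 1:} Small errors.

Apply Theorem~\ref{thm:core} with $\nu=1$ and $a=a_\mu$, which is allowed for small $\mu_0$. Let $\eps\le\min\{\delta,\zeta_1/C_1\}\,a_\mu$. Lemma~\ref{lem:damp} brings the state into $\ball_{\zeta_1a}$, with a duration and a number of measurements that do not depend on $r$. The controller of Theorem~\ref{thm:core} then takes over. This proves (a) and the lower bound on $\eps_{\rm c}$.

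\textbf{Part 2:} Large errors.

Let $k_1\norm x_S\le\norm x\le k_2\norm x_S$. Fix $\gamma\in(0,1)$ and put $a:=\eps/((1+\gamma)k_2)$. Suppose that $\eps\le R$, and that $\eps$ and $\mu/\eps^{2\ell+1}$ are small enough for Lemma~\ref{lem:barrier}.

Take any controller, and let $u$ be the input it generates when all readings are zero. For this input, Lemma~\ref{lem:barrier} gives a solution that stays in $\ball_\eps$. Zero readings are admissible along it, so it is a closed-loop trajectory. Its lower bound yields
\begin{equation}\label{eq:floor}
r_{\min}(\eps,\mu)\ge\frac{(1-\gamma)k_1}{(1+\gamma)k_2}\,\eps .
\end{equation}
For the energy norm $k_1=k_2=1$. As $\gamma$ is arbitrary, \eqref{eq:floor} and Lemma~\ref{lem:damp} prove (c).

For any norm, the choice $\gamma=1/2$ gives $C_*$ and $\eps_0\le\eps_1$ such that $r_{\min}\ge c\,\eps$ whenever $C_*a_\mu\le\eps\le\eps_0$. Reduce $\mu_0$ so that $C_*a_\mu<\eps_0$. Monotonicity gives $\eps_{\rm c}(\mu)\le C_*a_\mu$.

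\textbf{Part 3:} The jump.

Let $\eps_{\rm c}(\mu)<\eps<C_*a_\mu$, and put
\[
a:=\eps/\delta,\qquad\nu:=\min\{1,(\delta/C_*)^{2\ell+1}\}.
\]
The number $\nu$ does not depend on $\eps$ or $\mu$, and \eqref{eq:cond} holds if $\mu_0$ is small. Suppose that the radius $\zeta_\nu a$ were attainable. Run a controller that attains it up to its settling time, and then switch to the controller of Theorem~\ref{thm:core}. Every radius would be attainable, which contradicts $\eps>\eps_{\rm c}(\mu)$. Hence $r_{\min}\ge(\zeta_\nu/\delta)\,\eps$.

The upper bound $r_{\min}\le C_1\eps$ is Lemma~\ref{lem:damp}, and $r_{\min}=0$ below $\eps_{\rm c}(\mu)$ by monotonicity. This proves (b).
\end{proof}

\begin{rem}
By monotonicity, (a) gives one sensor for all targets under any input constraint set with $0$ in its interior. The bound \eqref{eq:floor} also holds for deterministic controllers that measure continuously, since only their response to the zero signal is used.
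\end{rem}

\begin{rem}\label{rem:linear}
The nonlinearity is essential. Let $H$ be quadratic, let the $G_i$ be linear, and let $\eps\le R$. Take the closed-loop trajectory $x(t)$ from $0$ with exact readings, and a free solution $e(t)$ with $\sup_{t\ge0}\norm{e(t)}=\eps$. Both $x+e$ and $x-e$ are closed-loop trajectories for the same readings. As $e$ is quasi-periodic, $\limsup\norm{e(t)}=\eps$. Hence $r_{\min}\ge\eps$ for every $\mu$.
\end{rem}

\begin{rem}
The outward excursion is essential too. Suppose that a controller keeps all trajectories from $\ball_{r_0}\subset\ball_R$ in the interior of $\ball_\eps$. All readings may then be zero, so one input acts on the whole ball. The flow of \eqref{eq:sys} preserves volume, and therefore no radius below $r_0$ is attained.
\end{rem}

\begin{rem}
The order $\log(1/r)$ in (a) is optimal among controllers whose trajectories stay in a fixed bounded set. Cover this set by $M_0\geq2$ balls of radius $\eps$, and let the sensor report their centers. With at most $\bar k$ measurements, at most $M_0^{\bar k}$ inputs occur. Volume preservation gives $R^{2d}\le M_0^{\bar k}r^{2d}$.
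\end{rem}

\section{Case study}\label{sec:case}

\subsection{Predator--prey model with two inputs}

The third example of \cite{SOS} is
\[
\dot x_1=x_1(1.1-0.4x_2+u_1),\qquad\dot x_2=x_2(-0.4+0.1x_1+u_2),
\]
with set point $(10,4)$ and $u\in[-3,4]\times[-3,2]$. The CLF bound reported there is $\eps<1.3\cdot10^{-4}$ for $r=0.7$, and it tends to zero with $r$.

Put $q=\log(x_2/4)$, $p=\log(x_1/10)$ and $\tilde u=u-(0.5,-0.6)$. The model takes the form \eqref{eq:sys} with input $\tilde u$ and
\[
H=(e^p-1-p)+\tfrac85(e^q-1-q),\qquad G_1=-q,\qquad G_2=p .
\]
Since $g$ is invertible and $0$ is the only critical point of $H$, Assumption~\ref{asm:JQ} holds for every $R$.

The substitution $e^p-1-p=\tilde p^2/2$ gives $dp=(1-\tilde p/3+\tilde p^2/12+\dots)\,d\tilde p$, and likewise for $q$. With $\omega^2=8/5$, the area $2\pi I$ of $\{H\le h\}$ is thus $\frac{2\pi h}{\omega}\big(1+\frac{13}{192}h+O(h^2)\big)$. Hence
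\[
H=\omega I-\tfrac{13}{120}I^2+O(I^3),
\]
and the twist is definite of order one.

The change to logarithms is bi-Lipschitz on compact subsets of the open positive quadrant. Consequently, for the input box of \cite{SOS} and any compact set of positive initial populations, one fixed accuracy suffices for every target radius. If the inputs are restricted to $|\tilde u_i|\le\mu$ with small $\mu$, the critical error is of order $\mu^{1/3}$.

\subsection{Oscillators with one input}

The oscillator $\ddot q=-q-q^{2\ell+1}+u$ satisfies Assumption~\ref{asm:JQ} for every $R$ and has definite twist of order $\ell$. So all exponents in Theorem~\ref{thm:main} occur.

For several modes driven by one force, take $G_1=-\sum_jq_j$ and
\[
H=\tfrac12\sum_j(p_j^2+\omega_j^2q_j^2)+\tfrac14\sum_jq_j^4+\tfrac\lambda2\sum_{i<j}q_i^2q_j^2,\qquad0\le\lambda<\tfrac32,
\]
where $\omega$ has no resonance of order at most four. Averaging the quartic terms gives
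\[
N(I)=\frac38\sum_j\frac{I_j^2}{\omega_j^2}+\frac\lambda2\sum_{i<j}\frac{I_iI_j}{\omega_i\omega_j},
\]
which is positive definite. The linearization is controllable, so Assumption~\ref{asm:JQ} holds at least for small $R$. The critical error is then of order $\mu^{1/3}$ for any number of modes.

\section{Conclusion}\label{sec:concl}

For lossless systems satisfying Assumptions~\ref{asm:JQ} and~\ref{asm:twist}, the accuracy needed for practical stabilization does not depend on the target ball. For a small input bound $\mu$, an error of order $\mu^{1/(2\ell+1)}$ can be tolerated for all targets. Under definite twist no causal controller improves this order, and above the critical error the smallest target is comparable to the error.

The constants were not optimized. The controller relies on an exact model and the absence of process disturbances, and their effect on the attainable radius remains to be quantified. It is also open whether the converse holds for indefinite twist, where the minimization in Lemma~\ref{lem:trap} is not available, and whether $\eps_{\rm c}(\mu)/\mu^{1/(2\ell+1)}$ has a limit.

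\end{document}
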